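\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Ints}{\mathbb{Z}}
\newcommand{\HS}{\mathcal{I}_2}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Short Proof of the Szeg\H{o} Asymptotics for Periodic
Gaussian Channels with Real Symbol}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Jung's water--filling formula for the
time--continuous Gaussian channel whose correlation operator has a
real--valued Kohn--Nirenberg symbol that is periodic in time. A factor
missing from the printed power equation is restored. We need only a
bounded channel operator, a symbol that is square--integrable over one
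period and, for the coding theorem, finite delay. The proof has two steps.
A comparison of Fourier coefficients shows that a real periodic symbol of
this kind cannot depend on time. The Szeg\H{o} limit then follows from
Parseval's identity and the Cauchy--Schwarz inequality, directly for the
non--smooth water--filling functions. An example shows that the reality
assumption cannot be removed by passing to the Weyl symbol. For complex
periodic symbols the second step still applies, and gives water--filling
over the density of states.
\end{abstract}

\section{Introduction}
The capacity of a dispersive time--continuous channel with Gaussian noise
is classically computed by the method of Holsinger \cite{Holsinger} and
Gallager \cite{Gallager}. Inputs are confined to an interval of length
$\alpha$, on which the channel splits into parallel scalar channels. If
$I_\alpha(S)$ is their joint capacity per unit time at power $S$, the
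quantity to be found is
\begin{equation}
  I(S):=\lim_{\alpha\to\infty}I_\alpha(S).
  \label{eq:limit}
\end{equation}
For a time--invariant channel, the theorem of Kac, Murdock and Szeg\H{o}
\cite{KMS} identifies this limit with water--filling over frequency. Liu,
Bustin, Han and Shamai \cite{LBHS} have given an elementary proof of the
related formula for the information rate of a stationary input. It uses
sampling, circulant matrices and polynomial approximation.

For a time--varying channel $H$, one would like to water--fill over the
symbol $\sigma(x,\omega)$ of the correlation operator $L=H^*H$, a function
of time $x$ and frequency $\omega$. Farrell and Strohmer \cite{FS} bound
the error made in replacing eigenvalues by samples of a symbol. Hammerich
\cite{Hammerich} obtains water--filling formulas in the limit where a Weyl
symbol is dilated in both variables. Jung \cite{Jung11},
\cite[Theorem~1]{Jung18} states an exact formula for a fixed channel whose
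symbol is real and periodic in time. That theorem is our subject.

We know of two arguments for it. Both use a trace inequality of Laptev and
Safarov \cite{LS}, the Calder\'on--Vaillancourt theorem, Duhamel's
principle and a smoothing of the water--filling functions. A trace--norm
estimate for products of symbols then remains. It is treated by Fourier
series in \cite{Jung11}, and by paracommutators and Besov spaces in
\cite{Jung18}. The proof below has none of these steps, and it does not
invoke the Kac--Murdock--Szeg\H{o} theorem.

\subsection{Main Results}
Let $\Omega=[0,1]$. The channel model is specified in
Section~\ref{sec:model}.

\begin{theorem}
\label{thm:main}
Let $H\neq0$ be a bounded operator on $L_2(\Reals)$. Suppose that the
Kohn--Nirenberg symbol $\sigma$ of $L=H^*H$ is real--valued, $1$--periodic
in $x$ and square--integrable on $\Omega\times\Reals$. Then for every $S>0$
the limit \eqref{eq:limit} exists and
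\begin{equation}
  I(S)=\iint_{(\Omega\times\Reals)\cap\{B\sigma\geq1\}}
  \log\bigl(B\sigma(x,\omega)\bigr)\,dx\,d\omega,
  \label{eq:rate}
\end{equation}
where $B$ is the unique positive solution of
\begin{equation}
  S=B\iint_{(\Omega\times\Reals)\cap\{B\sigma\geq1\}}
  \frac{B\sigma(x,\omega)-1}{B\sigma(x,\omega)}\,dx\,d\omega.
  \label{eq:power}
\end{equation}
If the impulse response of $L$ has finite delay, then $I(S)$ is the coding
capacity under the average power constraint $S$.
\end{theorem}

This contains \cite[Theorem~1]{Jung18}. Boundedness of $L$ and reality of
its Kohn--Nirenberg symbol are part of the standing setting of that paper
\cite[Section~II-A]{Jung18}. Its further hypotheses, namely
$\sigma\in C^3$, an $L_2$ bound uniform in $x$, a modulus of continuity in
$\omega$ and an integrable envelope for the kernel, are not needed. Two
points require comment.

First, the factor $B$ in front of the integral in \eqref{eq:power} is
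missing from the printed statement in \cite{Jung18}, although it is present
in the finite--interval power equation in Section~II-A there. This is a
misprint. Without the factor, the predicted capacity would be unchanged
under $L\mapsto cL$ for all $c>0$, whereas $I(S)\leq\norm{L}S$.

Second, the hypotheses force $\sigma$ to be independent of $x$
(Lemma~\ref{lem:rigid}). This applies equally to the hypotheses of
\cite[Theorem~1]{Jung18}, and it is the reason why no symbol calculus is
needed. A remark in \cite[Section~II-A]{Jung18} suggests that the reality
assumption can be avoided by using the Weyl symbol. That extension is false
(Proposition~\ref{prop:example}). The correct formula for complex periodic
symbols is given in Theorem~\ref{thm:dos}.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:trace}
contains the whole proof of Theorem~\ref{thm:main}.
Section~\ref{sec:complex}, on which that proof does not depend, deals with
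complex symbols. Non--periodic symbols are not considered.

\section{System Model and Problem Statement}
\label{sec:model}
We write $e(x)=e^{2\pi ix}$, $\langle u,v\rangle=\int\bar uv$ and
$\hat u(\omega)=\int u(x)e(-\omega x)\,dx$. The Hilbert--Schmidt norm is
$\norm{\cdot}_{\HS}$, and norms of functions are $L_2$ norms. Logarithms
are natural, and $t_+=\max(t,0)$.

\subsection{System Model}
The receiver observes $Hs$ in complex white Gaussian noise of unit spectral
density. Throughout, $H\ne0$ is bounded, and $L=H^*H$ acts on compactly
supported $u\in L_2(\Reals)$ by
\[
  (Lu)(x)=\int h(x,z)\,u(x-z)\,dz,
\]
where the impulse response $h$ satisfies
\begin{equation}
  h(x+1,z)=h(x,z),\qquad
  N^2:=\iint_{\Omega\times\Reals}|h(x,z)|^2\,dx\,dz<\infty.
  \label{eq:standing}
\end{equation}
The Kohn--Nirenberg symbol $\sigma(x,\cdot)$ is the Fourier transform of
$h(x,\cdot)$. Thus \eqref{eq:standing} says exactly that $\sigma$ is
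periodic in $x$ and square--integrable on $\Omega\times\Reals$.
\emph{Finite delay} means that $h(x,z)=0$ for $|z|>d$, with some integer
$d$.

Let $P$ be the projection onto $L_2(\alpha\Omega)$. On this space $PLP$ is
positive and Hilbert--Schmidt, so there is an orthonormal basis $\{u_k\}$
of $L_2(\alpha\Omega)$ with
\[
  PLu_k=\lambda_ku_k,\qquad\lambda_k\geq0,\qquad\sum_k\lambda_k^2<\infty.
\]
These objects depend on $\alpha$. The vectors $Hu_k$ are orthogonal, with
$\norm{Hu_k}^2=\lambda_k$. For an input $s=\sum_ks_ku_k$, correlating the
output with the normalized non--zero $Hu_k$ therefore gives a sufficient
statistic
\begin{equation}
  y_k=\sqrt{\lambda_k}\,s_k+n_k,
  \label{eq:parallel}
\end{equation}
with independent standard complex Gaussian $n_k$. As in
\cite{Gallager,Jung18}, the capacity per unit time of \eqref{eq:parallel}
is
\begin{equation}
  I_\alpha(S)=\frac1\alpha\sup\Bigl\{\sum_k\log(1+\lambda_kq_k):
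  q_k\geq0,\ \sum_kq_k\leq\alpha S\Bigr\}.
  \label{eq:Ialpha}
\end{equation}

We use the following textbook facts on parallel Gaussian channels
\cite[Section~7.5]{Gallager}. With expected input energy at most
$\alpha S$, the mutual information across \eqref{eq:parallel} is at most
$\alpha I_\alpha(S)$, and every smaller rate per use is achievable by
coding over independent uses. The supremum in \eqref{eq:Ialpha} is attained
at $q_k=(b-1/\lambda_k)_+$ if the level $b$ is such that
$\sum_kq_k=\alpha S$. Only finitely many of these $q_k$ are non--zero.

A rate $\rho$ is achievable on the time--continuous channel if there are
codes of $\lceil e^{\rho T}\rceil$ signals in $L_2([0,T])$, of average
energy at most $TS$, whose average error probability tends to zero as
$T\to\infty$. The \emph{coding capacity} is the supremum of these rates.

\subsection{Problem Statement}
Put $r(t)=(\log t)_+$ and $p(t)=(1-1/t)_+$, with $r(0)=p(0)=0$. The rate
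and the power at level $b$ are
\[
  R_\alpha(b)=\frac1\alpha\sum_kr(b\lambda_k),\qquad
  E_\alpha(b)=\frac b\alpha\sum_kp(b\lambda_k).
\]
Both are continuous and non--decreasing in $b$, and
\begin{equation}
  I_\alpha(S)=R_\alpha(b)\quad\text{whenever}\quad E_\alpha(b)=S.
  \label{eq:waterfill}
\end{equation}
So we have to find the limit of $\alpha^{-1}\sum_kf(\lambda_k)$ for
$f=r(b\,\cdot)$ and $f=p(b\,\cdot)$. The functions $r$ and $p$ are
continuous, and their derivatives at $t\neq1$ lie in $[0,t]$. Hence both
choices of $f$ satisfy
\begin{equation}
  f(0)=0,\qquad |f(s)-f(t)|\leq K|s^2-t^2|\quad(s,t\geq0),
  \label{eq:class}
\end{equation}
with $K=b^2/2$. No other regularity of $f$ will be used.

\section{Asymptotic Trace Formulas}
\label{sec:trace}
We first remove the time variable, then compare the eigenvalues with the
symbol, and finally pass to the limit in the water level.

\subsection{Rigidity of Real Periodic Symbols}
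Self--adjoint operators with real Kohn--Nirenberg symbol have been studied
in quantum theory, where the symbol is called the Kirkwood--Dirac
distribution. De~Bi\`evre, Langrenez and Radchenko \cite[Section~4]{DLR}
describe them on finite abelian groups. Spriet
\cite[Theorems~1.2 and~1.3]{Spriet} shows that Hilbert--Schmidt operators
of this kind vanish on the line and are Fourier multipliers on the circle.
The next lemma is the counterpart for periodic operators on the line.

\begin{lemma}
\label{lem:rigid}
If \eqref{eq:standing} holds and $\sigma$ is real, then, up to null sets,
$h(x,z)=h(z)$ and $\sigma(x,\omega)=\sigma(\omega)\geq0$ are independent of
$x$, and $\widehat{Lu}=\sigma\hat u$.
\end{lemma}

\begin{proof}
Since $L$ is self--adjoint, its kernel $h(x,x-y)$ is Hermitian. Since
$\sigma$ is real, $\overline{h(y,-z)}=h(y,z)$. These two facts give, for
almost all $(x,z)$,
\[
  h(x,z)=\overline{h(x-z,-z)}=h(x-z,z).
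\]
The Fourier coefficients $c_n(z)=\int_0^1h(x,z)e(-nx)\,dx$ therefore
satisfy $c_n(z)=e(-nz)c_n(z)$. For $n\neq0$ we have $e(-nz)\neq1$ outside a
countable set, so $c_n=0$ almost everywhere. Thus $h(x,z)=c_0(z)$ and $L$
is a convolution. Its multiplier $\sigma=\hat c_0$ is non--negative because
$L\geq0$.
\end{proof}

\subsection{Eigenvalues of Interval Sections}
We compare the eigenvalue $\lambda_k$ with the value $\sigma(\omega)$,
giving this pair the weight $|\hat u_k(\omega)|^2$. These weights are
familiar from the eigenvalue inequalities of Berezin \cite{Berezin} and of
Li and Yau \cite{LiYau}. The idea of measuring the error by
$\norm{(1-P)LP}_{\HS}$ comes from Laptev and Safarov \cite{LS} and is also
used in \cite{Jung18}. There $f''$ has to be bounded. A first--order
estimate is enough for the limit, and it applies to $r$ and $p$ as they
are.

\begin{lemma}
\label{lem:szego}
Under the assumptions of Lemma~\ref{lem:rigid}, every $f$ with the property
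\eqref{eq:class} satisfies
\begin{equation}
  \Bigl|\frac1\alpha\sum_kf(\lambda_k)-\int f(\sigma(\omega))\,d\omega\Bigr|
  \leq2KN\Bigl(\int\min\bigl(1,\tfrac{|z|}\alpha\bigr)
  |h(z)|^2\,dz\Bigr)^{1/2}.
  \label{eq:szego}
\end{equation}
The right side tends to zero as $\alpha\to\infty$.
\end{lemma}

\begin{proof}
Plancherel's theorem for $u_k$, and Parseval's identity for the function
$e(\omega\,\cdot)\in L_2(\alpha\Omega)$, give
\begin{equation}
  \int|\hat u_k(\omega)|^2\,d\omega=1,\qquad
  \sum_k|\hat u_k(\omega)|^2=\alpha.
  \label{eq:marginals}
\end{equation}
Since $|f(t)|\leq Kt^2$, the sums and integrals below converge absolutely.
By \eqref{eq:marginals}, \eqref{eq:class} and the Cauchy--Schwarz
inequality,
\begin{equation}
\begin{split}
  \Bigl|\sum_kf(\lambda_k)-\alpha\int f(\sigma)\,d\omega\Bigr|
  &=\Bigl|\sum_k\int\bigl(f(\lambda_k)-f(\sigma)\bigr)
    |\hat u_k|^2\,d\omega\Bigr|\\
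  &\leq K\sum_k\int|\sigma-\lambda_k|\,(\sigma+\lambda_k)\,
    |\hat u_k|^2\,d\omega\\
  &\leq K\sum_k\norm{(L-\lambda_k)u_k}\,\norm{(L+\lambda_k)u_k}\\
  &\leq2K\,\norm{(1-P)LP}_{\HS}\,\norm{LP}_{\HS}.
\end{split}
\label{eq:chain}
\end{equation}
The last step uses $(L\pm\lambda_k)u_k=(1\pm P)Lu_k$ and Cauchy--Schwarz in
$k$. The points $y\in\alpha\Omega$ with $y+z\notin\alpha\Omega$ form an
interval of length $\min(\alpha,|z|)$. Integrating the squared kernels thus
gives
\[
  \norm{LP}_{\HS}^2=\alpha N^2,\qquad
  \norm{(1-P)LP}_{\HS}^2=\int\min(\alpha,|z|)\,|h(z)|^2\,dz.
\]
This proves \eqref{eq:szego}. The last claim follows by dominated
convergence.
\end{proof}

\subsection{Combining the Results}
\label{sec:combine}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The limit.} By Lemma~\ref{lem:rigid}, the right sides of
\eqref{eq:rate} and \eqref{eq:power} are $R(B)$ and $E(B)$, where
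\[
  R(b)=\int r(b\sigma)\,d\omega,\qquad
  E(b)=b\int p(b\sigma)\,d\omega=\int(b-1/\sigma)_+\,d\omega.
\]
Both functions are continuous by dominated convergence, since
$\sigma\in L_2$. The function $E$ vanishes at $0$, increases strictly where
it is positive, and is unbounded because $\sigma\neq0$. Hence $E(B)=S$ has
exactly one solution.

By Lemma~\ref{lem:szego}, $R_\alpha\to R$ and $E_\alpha\to E$ pointwise.
Fix $0<b<B<b'$. For large $\alpha$ we have $E_\alpha(b)<S<E_\alpha(b')$, so
\eqref{eq:waterfill} gives
\[
  R_\alpha(b)\leq I_\alpha(S)\leq R_\alpha(b').
\]
Let $\alpha\to\infty$ and then $b,b'\to B$. It follows that $I(S)=R(B)$.

\emph{The coding theorem.} For a code of duration $T$, rate $\rho$ and
error probability $\varepsilon$, Fano's inequality gives
$(1-\varepsilon)\rho T\leq TI_T(S)+\log2$. So no rate above $I(S)$ is
achievable.

For the direct part we use guard intervals, as in \cite{Jung18}. Let
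$\alpha$ be an integer, and transmit in the blocks
$\alpha\Omega+j(\alpha+d)$, $j=0,1,\dots$. Signals $u,v$ in different
blocks satisfy $\langle Hu,Hv\rangle=\langle u,Lv\rangle=0$, by finite
delay. Also, $L$ commutes with integer shifts. The blocks are therefore
independent uses of the same channel \eqref{eq:parallel}, and every rate
below $\frac\alpha{\alpha+d}I_\alpha(S)$ is achievable. This number tends
to $I(S)$.
\end{proof}

\section{Complex--Valued Symbols}
\label{sec:complex}

\subsection{A Counterexample for the Weyl Symbol}
The Weyl symbol
$\sigma^{\rm W}(x,\omega)=\int h(x+z/2,z)e(-\omega z)\,dz$ of $L$ is always
real. Nevertheless it cannot take the place of $\sigma$ in
Theorem~\ref{thm:main}.

\begin{proposition}
\label{prop:example}
There is a channel with a smooth, $1$--periodic impulse response $h$ of
finite delay and with the following property. If $\sigma$ is replaced in
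\eqref{eq:rate} and \eqref{eq:power} by $\sigma^{\rm W}$, by
$\operatorname{Re}\sigma$ or by $|\sigma|$, the resulting value exceeds
$I(S)$ for all sufficiently small $S>0$.
\end{proposition}

\begin{proof}
Choose $\varphi\in C_c^\infty((0,1))$ non--negative, with
$\norm\varphi=1$, symmetric about $\frac12$ and maximal there. Let $H=L$ be
the orthogonal projection onto the closed span of the integer translates of
$\varphi$. Then
\[
  h(x,z)=\sum_{m\in\Ints}\varphi(x-m)\,\varphi(x-z-m)
\]
is smooth, periodic in $x$, and zero for $|z|\geq1$. The non--zero
eigenvalues of $PLP$ are $\lfloor\alpha\rfloor$ ones and at most one
further value in $(0,1]$. Hence $I(S)=\log(1+S)\leq S$. On the other hand,
\[
  \sigma^{\rm W}(\tfrac12,0)=\int\varphi\bigl(\tfrac{1+z}2\bigr)^2dz=2,
  \qquad
  \sigma(\tfrac12,0)=\varphi(\tfrac12)\int\varphi>\int\varphi^2=1.
\]
Let $\tau$ be the positive part of any of the three functions in the
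statement. By continuity there is $c>1$ such that $\tau\geq c$ on a subset
of $\Omega\times\Reals$ of finite measure $a>0$. The allocation
$(B-1/\tau)_+$ maximizes $\log(1+\tau q)-q/B$ pointwise over $q\geq0$. So
water--filling maximizes $\iint\log(1+\tau q)$ subject to $\iint q=S$.
Taking $q=S/a$ on our subset and $q=0$ elsewhere shows that its value is at
least $a\log(1+cS/a)$. For small $S>0$ this is larger than $S$.
\end{proof}

\noindent\textbf{Discussion:} In this example $\sigma^{\rm W}$ is smooth
and periodic. It is a Schwartz function of $\omega$ uniformly in $x$, and
its inverse Fourier transform in $\omega$ is supported in $[-1,1]$. It thus
meets all the regularity and delay conditions of
\cite[Theorem~1]{Jung18}. There is no conflict with \cite{Hammerich}, where
the channel itself changes along the limit.

\subsection{Water--Filling over the Density of States}
The estimate \eqref{eq:chain} does not rely on time invariance. Let $P_1$
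be the projection onto $L_2(\Omega)$, and let $\chi_A(L)$ be the spectral
projection of $L$ for a Borel set $A\subseteq[0,\infty)$. The
\emph{density of states} is the measure
\[
  \nu(A)=\tr\bigl(P_1\chi_A(L)P_1\bigr)\in[0,\infty].
\]
Its role as a limiting eigenvalue distribution is classical for periodic
operators; see \cite[Section~XIII.16]{RS}. In discrete time, capacity
formulas of the following kind are known for multivariate and periodic
channels \cite{BW,SD}.

\begin{theorem}
\label{thm:dos}
Let $H\neq0$ be bounded and let \eqref{eq:standing} hold, with $\sigma$
possibly complex. Then for every $S>0$ the limit \eqref{eq:limit} exists
and
\[
  I(S)=\int r(Bt)\,d\nu(t),
\]
where $B$ is the unique positive solution of $S=B\int p(Bt)\,d\nu(t)$.
Under finite delay, $I(S)$ is the coding capacity.
\end{theorem}

\begin{proof}
Let $\alpha$ be an integer. The spectral measures
$\nu_k(A)=\langle u_k,\chi_A(L)u_k\rangle$ have mass one. Since
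$\chi_A(L)$ commutes with integer shifts,
$\sum_k\nu_k(A)=\tr(P\chi_A(L)P)=\alpha\nu(A)$. These two facts replace
\eqref{eq:marginals}. Moreover, $\int t^2d\nu=\norm{LP_1}_{\HS}^2=N^2$ and
$\int(t\pm\lambda_k)^2d\nu_k=\norm{(L\pm\lambda_k)u_k}^2$. Writing $t$ for
$\sigma$ and $d\nu_k(t)$ for $|\hat u_k|^2d\omega$ in \eqref{eq:chain}, we
obtain
\[
  \Bigl|\sum_kf(\lambda_k)-\alpha\int f\,d\nu\Bigr|
  \leq2K\,\norm{(1-P)LP}_{\HS}\,\norm{LP}_{\HS}
\]
for $f$ as in \eqref{eq:class}. Periodicity gives
$\norm{LP}_{\HS}^2=\alpha N^2$. An interval of length $\min(\alpha,|z|)$ is
covered by at most $\min(\alpha,|z|+1)$ intervals of length one, so
\[
  \norm{(1-P)LP}_{\HS}^2
  \leq\iint_{\Omega\times\Reals}\min(\alpha,|z|+1)\,|h(x,z)|^2\,dx\,dz
  =o(\alpha).
\]
The argument of Section~\ref{sec:combine}, with $\int f\,d\nu$ in place of
$\int f(\sigma)\,d\omega$, now gives the limit along the integers. By the
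min--max principle and \eqref{eq:Ialpha}, $\alpha I_\alpha(S)$ is
non--decreasing in $\alpha$, so the limit holds along the reals. The proof
of the coding theorem did not use reality of $\sigma$ and is unchanged.
\end{proof}

\section{Conclusion}
Jung's capacity formula for real periodic Kohn--Nirenberg symbols follows
from the identity $h(x,z)=h(x-z,z)$ and the Hilbert--Schmidt estimate
\eqref{eq:chain}, without any smoothness of the symbol. The identity also
shows that the correlation operators covered by the formula are
time--invariant. For the other periodic channels satisfying
\eqref{eq:standing}, the same estimate gives water--filling over the
density of states, which can differ from water--filling over the Weyl
symbol.

\begin{thebibliography}{99}

\bibitem{Holsinger}
J.~L. Holsinger, ``Digital communication over fixed time-continuous
channels with memory, with special application to telephone channels,''
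MIT Research Laboratory of Electronics, Tech. Rep. 430, 1964.

\bibitem{Gallager}
R.~G. Gallager, \emph{Information Theory and Reliable Communication}.
New York: Wiley, 1968.

\bibitem{KMS}
M.~Kac, W.~L. Murdock, and G.~Szeg\H{o}, ``On the eigenvalues of certain
Hermitian forms,'' \emph{J. Rational Mech. Anal.}, vol.~2, pp. 767--800,
1953.

\bibitem{LBHS}
X.~Liu, R.~Bustin, G.~Han, and S.~Shamai, ``An elementary proof of a
classical information-theoretic formula,'' arXiv:1809.01422, 2018.

\bibitem{FS}
B.~Farrell and T.~Strohmer, ``Eigenvalue estimates and mutual information
for the linear time-varying channel,'' arXiv:0802.4330, 2008.

\bibitem{Hammerich}
E.~Hammerich, ``Waterfilling theorems for linear time-varying channels and
related nonstationary sources,'' arXiv:1509.05668, 2015.

\bibitem{Jung11}
P.~Jung, ``On the Szeg\"o-asymptotics for doubly-dispersive Gaussian
channels,'' in \emph{Proc. IEEE Int. Symp. Information Theory}, 2011,
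arXiv:1102.5253.

\bibitem{Jung18}
P.~Jung, ``The Szeg\"o-asymptotics for doubly-dispersive Gaussian
channels,'' arXiv:1803.03494, 2018.

\bibitem{LS}
A.~Laptev and Yu.~Safarov, ``Szeg\H{o} type limit theorems,''
\emph{J. Funct. Anal.}, vol. 138, pp. 544--559, 1996.

\bibitem{DLR}
S.~De~Bi\`evre, C.~Langrenez, and D.~Radchenko, ``The Kirkwood-Dirac
representation associated to the Fourier transform for finite abelian
groups: positivity,'' arXiv:2501.12252, 2025.

\bibitem{Spriet}
M.~Spriet, ``Characterizing the Kirkwood-Dirac positivity on second
countable LCA groups,'' arXiv:2507.23628, 2025.

\bibitem{Berezin}
F.~A. Berezin, ``Covariant and contravariant symbols of operators,''
\emph{Math. USSR-Izv.}, vol.~6, pp. 1117--1151, 1972.

\bibitem{LiYau}
P.~Li and S.-T. Yau, ``On the Schr\"odinger equation and the eigenvalue
problem,'' \emph{Comm. Math. Phys.}, vol.~88, pp. 309--318, 1983.

\bibitem{RS}
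M.~Reed and B.~Simon, \emph{Methods of Modern Mathematical Physics IV:
Analysis of Operators}. New York: Academic Press, 1978.

\bibitem{BW}
L.~H. Brandenburg and A.~D. Wyner, ``Capacity of the Gaussian channel with
memory: the multivariate case,'' \emph{Bell Syst. Tech. J.}, vol.~53, 1974.

\bibitem{SD}
N.~Shlezinger and R.~Dabora, ``On the capacity of narrowband PLC
channels,'' arXiv:1505.02934, 2015.

\end{thebibliography}

\end{document}
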